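# A Short Proof for Binary Splits of Categorical Features with the Mean Absolute Error Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Chen, Xu, Bifet and Read showed that a categorical feature with $k$ categories and $n$ data points can be split optimally under the Mean Absolute Error (MAE) criterion in $O((n+k\log k)\log n)$ time. They obtained the same bound for the more general unimodal cost 2-median problem. We give a short, self-contained proof of both statements. The algorithm is a single loop built from merging, binary search and prefix sums. A further observation reduces the time for MAE to $O(n\log n)$ for every $k$.

## 1 Introduction

A CART regression tree is grown by repeatedly dividing the data at a node in two. A feature with $k$ categories offers $2^{k-1}-1$ ways to do this. Under squared error, it is enough to order the categories by their means and try each prefix (Breiman et al. 1984). Under MAE, Yu et al. (2025) showed that no unsupervised numerical encoding always supplies such an order.

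Their main result is an exact algorithm that needs no encoding. It searches a matrix with monotone row minima, whose entries are each a sum of $k$ terms. The difficulty is to avoid paying for $k$ terms per entry. They do so with an auxiliary transform of each cost function, a dynamic data structure, and a recursion that builds a new family of functions for every subproblem.

**Our Contributions.** We ask how much of this machinery is necessary, and whether the running time has to depend on $k$.

1. We reprove the $O((n+k\log k)\log n)$ bound for arbitrary piecewise-linear unimodal costs, without any of those three devices (Theorems 1 and 2). When both centers move to the right, each function switches center at most once. Hence a whole monotone chain of matrix entries can be evaluated with one binary search per function, and $O(\log n)$ chains suffice.
2. For MAE, these binary searches can share their work, which gives $O(n\log n)$ time (Theorem 3). This removes a logarithmic factor when $k=\Theta(n)$. The proof of the main theorem does not use this refinement.

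## 2 Preliminaries

Let $Y_1,\dots,Y_k$ be nonempty multisets of reals of total size $n$, where $Y_i$ holds the targets in category $i$. For $S\subseteq\{1,\dots,k\}$, put

$$\mathrm{MAE}(S)=\min_{a\in\mathbb R}\sum_{i\in S}\sum_{y\in Y_i}|y-a|,\qquad \lambda(S)=\mathrm{MAE}(S)+\mathrm{MAE}(S^c).$$

We call $S$ a *split* if $S$ and $S^c$ are both nonempty. For $k\ge2$, the *MAE split problem* asks for a split minimizing $\lambda$. Arithmetic operations and comparisons take unit time, and logarithms have base 2.

**Piecewise-linear functions.** As in Yu et al., such a function is continuous and is given by its sorted breakpoints, its values there, and its two outer slopes. The list of breakpoints is nonempty and cuts the line into closed *pieces*. If the function is bounded below, it attains its minimum at a breakpoint.

A function $f$ is *unimodal* if, for some $c$, it is nonincreasing on $(-\infty,c]$ and nondecreasing on $[c,\infty)$. Any minimizer can serve as $c$, so we take a breakpoint of least value. Flat pieces, ties and shared breakpoints are allowed throughout.

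## 3 Methodology

We begin with the reduction of Yu et al., which replaces the choice of a subset by the choice of two centers.

**Problem 1 (Unimodal Cost 2-Median).** The input is $k$ piecewise-linear unimodal functions $f_1,\dots,f_k$, where $f_i$ has $n_i$ breakpoints and $n=\sum_i n_i$. Find $a,b\in\mathbb R$ minimizing

$$g(a,b)=\sum_{i=1}^k\min\{f_i(a),f_i(b)\}.$$

The *median split problem* is the case $f_i(x)=\sum_{y\in Y_i}|y-x|$. Here we count breakpoints with multiplicity, so $n_i=|Y_i|$. The slope of $f_i$ starts at $-n_i$ and rises by 2 at each data point. Thus these functions are unimodal, and sorting builds them all in $O(n\log n)$ time.

**Lemma 1.** *For $k\ge2$, a solution of the median split problem yields an optimal MAE split in $O(n)$ time.*

*Proof.* Every split $S$ has $\lambda(S)\ge\min g$, as we see by evaluating $g$ at the optimal centers of its two sides. Given a minimizer $(a,b)$ of $g$, let $S=\{i: f_i(a)\le f_i(b)\}$. If $S$ is a split, then $\lambda(S)\le g(a,b)$. Otherwise a single center serves all categories at cost $g(a,b)$. Using it on both sides shows that every split is optimal. ∎

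## 4 Algorithm for Unimodal Cost 2-Median

Median problems on a line with distance-based costs were studied by Hassin and Tamir (1991). Hsu, Lowe and Tamir (1997) gave a polynomial algorithm for unimodal costs. Chen and Xu (2026) treat piecewise-linear unimodal costs with any number of centers, using dynamic programming and batched access to Monge transition costs. For two centers, their bound equals that of Yu et al. We could consult only the abstract of Chen and Xu, so our step-by-step comparison is with Yu et al. We claim no priority for the Monge property or for batching as such.

From Yu et al. we keep the plan of halving the rows of a matrix with monotone row minima. They also observed that a function's choice of center remains open in only one of the two subproblems. Lemma 4 rests on a global form of that observation, which makes the subproblems unnecessary.

### 4.1 Properties of the problem

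Let $X=\{x_1<\dots<x_N\}$ be the set of all breakpoints, so $N\le n$. Let $c_i$ be a breakpoint minimizing $f_i$, and define the two monotone halves

$$u_i(x)=f_i(\min\{x,c_i\}),\qquad v_i(x)=f_i(\max\{x,c_i\}).$$

Then $u_i$ is nonincreasing, $v_i$ is nondecreasing, and $f_i=\max\{u_i,v_i\}$. Both halves are linear on every piece of $f_i$. In place of $g$ we minimize $G=\sum_i h_i$, where

$$h_i(a,b)=f_i(a)+f_i(b)-\max\{u_i(a),v_i(b)\}.$$

**Lemma 2.** *Every minimizer of $G$ on $X\times X$ minimizes $g$ on $\mathbb R^2$.*

*Proof.* We have

$$\max\{f_i(a),f_i(b)\}=\max\{u_i(a),v_i(a),u_i(b),v_i(b)\}\ge\max\{u_i(a),v_i(b)\},$$

with equality when $a\le b$, by monotonicity. The minimum of two numbers is their sum minus their maximum. Hence $G\ge g$, with equality when $a\le b$.

It remains to see that $g$ has a minimizer in $X\times X$ with $a\le b$. Starting from any two centers, assign each function to the cheaper one. Move each center to a point of $X$ that minimizes the sum of its assigned functions over $\mathbb R$. Then swap the centers if necessary. This does not increase $g$. ∎

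For a *row* $r\in\{1,\dots,N\}$, let $\mathrm{opt}(r)$ be the smallest index $j$ minimizing $G(x_r,x_j)$.

**Lemma 3.** *The function $\mathrm{opt}$ is nondecreasing.*

*Proof.* Fix $b<b'$. The difference

$$\max\{u_i(a),v_i(b')\}-\max\{u_i(a),v_i(b)\}$$

is the length of the part of $[v_i(b),v_i(b')]$ lying above $u_i(a)$, so it is nondecreasing in $a$. Therefore $G(a,b')-G(a,b)$ is nonincreasing in $a$. In row $r$, column $\mathrm{opt}(r)$ is strictly better than every column to its left, so it remains strictly better than those columns in all later rows. ∎

### 4.2 Evaluation along a chain

A *chain* is a sequence $(a_1,b_1),\dots,(a_T,b_T)$ in $X\times X$ in which both coordinates are nondecreasing. We assume that $X$ has been sorted and that each breakpoint stores its index in $X$.

**Lemma 4.** *All values of $G$ on a chain of length $T\le2n$ can be computed in $O(n+k\log n)$ time.*

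*Proof.* For each $i$ we cut the chain into $O(n_i)$ runs on which $h_i$ has a single affine formula. Then we add up the formulas.

*Cut at the breakpoints.* In $O(n)$ time, tabulate for every $x\in X$ the first $t$ with $a_t\ge x$ and the first $t$ with $b_t\ge x$, using $T+1$ if there is none. Now fix $i$. Look up the breakpoints of $f_i$ in both tables, merge the two sorted lists of positions, and cut just before each position. This takes $O(n_i)$ time and leaves at most $2n_i+1$ nonempty runs. Within a run, $a_t$ stays in one piece of $f_i$, and so does $b_t$. Thus each of $f_i(a_t)$, $f_i(b_t)$, $u_i(a_t)$, $v_i(b_t)$ has a known affine formula on the run.

*Cut once more.* The sequence

$$\delta_t=u_i(a_t)-v_i(b_t)$$

is nonincreasing. So at most one run starts with $\delta_t>0$ and ends with $\delta_t\le0$. Look for it by testing the ends of all runs, in $O(n_i)$ time. If it exists, binary search it for the first $t$ with $\delta_t\le0$, and cut just before that position. Each probe takes constant time, so the search takes $O(\log n)$ time. Now the same argument attains $\max\{u_i(a_t),v_i(b_t)\}$ throughout each run. Hence each run has a known vector $w\in\mathbb R^3$ with

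$$h_i(a_t,b_t)=w\cdot(a_t,b_t,1).$$

*Add.* Start with an array $D_1,\dots,D_{T+1}$ of zero vectors. For each run $\{t_1,\dots,t_2\}$ of each function, add its vector $w$ to $D_{t_1}$ and subtract it from $D_{t_2+1}$. Then

$$G(a_t,b_t)=(D_1+\dots+D_t)\cdot(a_t,b_t,1),$$

so one pass of prefix sums gives all the values. The total time is $O(n)+\sum_iO(n_i+\log n)=O(n+k\log n)$. ∎

### 4.3 Finding the minimum of every row

We fill in the rows from coarse to fine, confining each new row between two known minima. This is the interpolation step of the SMAWK algorithm (Aggarwal et al. 1987). Set $\mathrm{opt}(0)=1$ and $\mathrm{opt}(r)=N$ for $r>N$, which keeps $\mathrm{opt}$ nondecreasing.

```
TwoMedian(f_1, ..., f_k):
  sort the breakpoints into x_1 < ... < x_N
  for d = 2^floor(log N), ..., 4, 2, 1:
      C <- empty list
      for r = d, 3d, 5d, ... while r <= N:
          append (x_r, x_j) to C for j = opt(r-d), ..., opt(r+d)
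      evaluate G on C by Lemma 4
      for each of these rows r:
          record its leftmost best listed column as opt(r), with its value
  return the pair (x_r, x_opt(r)) of least recorded value
```

**Theorem 1.** *Unimodal Cost 2-Median can be solved in $O((n+k\log k)\log n)$ time.*

*Proof.* We claim that when round $d$ begins, $\mathrm{opt}$ is known at all multiples of $2d$. This holds in the first round because $2d>N$. If $r$ is an odd multiple of $d$, then $\mathrm{opt}(r-d)$ and $\mathrm{opt}(r+d)$ are known, and $\mathrm{opt}(r)$ lies between them by Lemma 3. So the round finds $\mathrm{opt}(r)$, and the claim persists. After the last round every row minimum is known, and the output is optimal by Lemma 2.

The columns listed for row $r$ end at $\mathrm{opt}(r+d)$, exactly where those for row $r+2d$ begin. Hence $C$ is a chain. Its length is at most $2N$, because $r+j$ strictly increases along it. By Lemma 4, each of the $O(\log n)$ rounds takes $O(n+k\log n)$ time, and

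$$k\log n=k\log k+k\log(n/k)\le k\log k+n.$$

The initial sort takes $O(n\log n)$ time. ∎

Together with Section 3, this gives the result for categorical features.

**Theorem 2.** *With $n$ data points and $k$ categories, both the median split problem and the MAE split problem can be solved in $O((n+k\log k)\log n)$ time.*

This completes the proof of the main theorem. The table shows what has been replaced.

| Yu et al. (2025) | This proof |
|---|---|
| Case analysis on a matrix padded with $\infty$ | One formula for $G$ on the whole square |
| The transform $f^\dagger$, and sorting by it in each row | One sign change of $\delta_t$ |
| A dynamic structure for sums over an active set | Prefix sums |
| Partitioning, summing and trimming functions for recursive calls | The same input functions in every round |
| Running-time analysis of that recursion | Number of rounds times the cost of one chain |

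*Remark.* Yu et al. prove total monotonicity for each summand and then add the summands. Total monotonicity is not preserved by addition in general: take $\left(\begin{smallmatrix}3&0\\1&0\end{smallmatrix}\right)+\left(\begin{smallmatrix}0&2\\0&2\end{smallmatrix}\right)$. The proof of Lemma 3 establishes the Monge inequality, which is preserved, so it also justifies that step.

## 5 Removing the dependence on the number of categories

Everything in Lemma 4 takes linear time except the binary searches. For MAE, a small category has small integer slopes, so many categories search the same sequence. We exploit this by merging in blocks, in the manner of Hwang and Lin (1972).

**Theorem 3.** *The median split problem and the MAE split problem can be solved in $O(n\log n)$ time for every $k$.*

*Proof.* It suffices to perform all binary searches of a round in $O(n)$ time, after $O(n\log n)$ preprocessing shared by all rounds.

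On the run searched for category $i$, we have $\delta_t=\gamma-pa_t-qb_t$ with integers $0\le p,q\le n_i$. The sequence $z_t=pa_t+qb_t$ is nondecreasing along the entire chain. So the search asks for the first position in the chain with $z_t\ge\gamma$. Call $(p,q,\gamma)$ its *query*.

*Sort the possible queries once.* A query is determined by maximal closed intervals $I$ and $J$ on which $u_i$ and $v_i$, respectively, are linear. On $I\times J$, the function $u_i(a)-v_i(b)$ takes a positive and a nonpositive value. It therefore vanishes somewhere, so the intervals $u_i(I)$ and $v_i(J)$ meet.

By monotonicity, any real number lies in at most three of the intervals $u_i(I)$ and at most three of the intervals $v_i(J)$. When two intervals meet, one contains the lower endpoint of the other. Hence only $O(n_i)$ pairs meet, and a merge lists them.

Sort the resulting $O(n)$ triples lexicographically, and let each category keep pointers to its own. In each round, a category marks its query by scanning its $O(n_i)$ pointers. One pass through the sorted list then gives the round's queries, grouped by $(p,q)$ and sorted by $\gamma$ within each group.

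*Answer each group together.* For a nonempty group $(p,q)$, put $s=(p+1)^2(q+1)^2$. Merge its values $\gamma$ with $z_s,z_{2s},\dots$, computing each term in constant time. This confines each answer to at most $s$ consecutive positions, where a binary search finds it. The group costs $O(T/s)$, plus $O(1+\log s)$ per query.

The first cost sums to $O(n)$, since

$$\sum_{p,q\ge0}\frac1{(p+1)^2(q+1)^2}<3.$$

The query of category $i$ has $\log s\le4\log(n_i+1)\le4n_i$, so the second cost also sums to $O(n)$. ∎

This refinement uses the integer slopes of the MAE costs. We do not claim it for general unimodal functions.
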